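# OBLIVIOUS ROUTING AND SPARSIFICATION WITH UNKNOWN TERMINALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a connected, undirected, capacitated graph $G$ and an integer $k\ge2$, we construct one oblivious routing scheme that is $O(\log k)$-competitive on *every* set of at most $k$ unit requests. The scheme depends on $k$ but not on where the terminals are, and the ratio is independent of the size and capacities of $G$. More generally, the scheme is $O(\log k\Delta)$-competitive on $k$ commodities whose values lie within a factor $\Delta$ of each other. We show that the optimal worst-case ratio for such demands is $\Theta(\min\{k,\log k\Delta\})$. For rational capacities the scheme is computable in polynomial time. We also prove that there is a random tree, depending only on $G$ and $k$, that never underestimates the minimum cut for a bipartition of at most $k$ terminals and approximates any fixed one within $O(\log k)$ with probability at least $1/2$. Both upper bounds follow from a truncated form of Räcke's decomposition theorem in which the graph size does not appear.

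**Key words.** oblivious routing, vertex sparsification, decomposition tree, metric space

## 1. Introduction.

**1.1. Background.** An oblivious routing scheme fixes a unit flow between each pair of vertices before any demand is known. Räcke [20, 21] proved that every undirected graph on $n$ vertices has a scheme whose congestion is within $O(\log n)$ of optimal on every demand. This is tight [5, 16], and it has recently been attained by a single electrical routing [11].

Moitra [18] asked for guarantees that depend only on the part of the network in use. He showed that if all requests have their endpoints in a given set $K$ of terminals, then a ratio polylogarithmic in $|K|$ is achievable. Englert et al. [7] improved the ratio to $O(\log|K|)$. These schemes, the vertex sparsifiers behind them, and the terminal embeddings of [6] all take $K$ as input.

Moitra compares his scheme with a naive one, which routes each pair along its own maximum flow and is $k$-competitive on $k$ commodities. The naive scheme has one advantage: it never looks at $K$. This suggests the following question.

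META QUESTION 1. *How much of the guarantee survives if we are told how many terminals there will be, but not which ones?*

For general graphs, the best bound we know of in this setting is the smaller of $k$ and $O(\log n)$. Routing $k$ commodities with unknown endpoints has been studied on the torus, under a worst-case load objective [22].

**1.2. Routing with Unknown Terminals.** The answer depends on how unequal the demands are.

THEOREM 1.1. *For every connected, undirected, capacitated graph $G$ and every $k\ge2$, there is an oblivious routing scheme with the following property. Suppose a demand has at most $k$ commodities, and either*

*(i) their values are within a factor $\Delta$ of each other, or*

*(ii) their local connectivities are within a factor $\Delta$ of each other.*

*Then the scheme is $O(\log k\Delta)$-competitive on this demand. The scheme does not depend on $\Delta$, and for rational capacities it can be computed in polynomial time.*

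In particular, the ratio is $O(\log k)$ on any $k$ unit requests, with repetitions allowed. In a unit-capacity graph of bounded degree, it is $O(\log k)$ on any $k$ commodities of arbitrary values.

THEOREM 1.2. *For all $k\ge2$ and $\Delta\ge1$ there is a graph on which every oblivious routing scheme has ratio $\Omega(\min\{k,\log k\Delta\})$ on some demand with at most $k$ commodities satisfying (i).*

With the naive scheme, these theorems determine the optimal ratio up to a constant factor. For demands of comparable size, advance knowledge of the terminals is not needed for a logarithmic ratio. For arbitrary demands, losing that knowledge raises the ratio from $O(\log k)$ to $\Theta(k)$.

**1.3. Sparsification with Unknown Terminals.** For $U\subset K$, let $h_K(U)$ be the minimum capacity of a cut separating $U$ from $K-U$ in $G$. Write $h^T_K(U)$ for the same quantity in a capacitated tree $T$ whose nodes include the vertices of $G$.

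THEOREM 1.3. *For every connected, undirected, capacitated graph $G$ and every $k\ge2$, there is a random tree $T$ such that for each $K$ with $|K|\le k$ and each $U\subset K$,*

$$h_K(U)\le h_K^T(U)\ \text{ always},\qquad h^T_K(U)\le O(\log k)\,h_K(U)\ \text{ with probability at least }1/2.$$

A Gomory–Hu tree [10] gives a factor $k-1$. A factor $O(\log n)$ follows from [21], and Hajiaghayi [12] recently achieved it for all cuts at once with one tree. Theorem 1.3 is existential, and its probability bound is for each cut separately.

**1.4. Our Approach.** We seek a distribution on decomposition trees that is accurate within a window $[a,b]$ of capacities. Tree edges of capacity below $a$ are free, and the load on a graph edge is truncated at $b$. Theorem 2.2 achieves expected congestion $O(\log(b/a))$.

As in [2, 18, 21], a zero-sum game turns this into a question about edge lengths. The standard response [8] pays once for each scale of *distance*, and the number of these scales is not bounded in terms of $b/a$. We pay once for each scale of *density*, meaning volume divided by radius. Density can remain constant over many distance scales, as it does in a long strip. In that case we find a few nearly straight paths that run through the volume, and we attach small clusters directly to them.

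We borrow several tools: region growing [15], with Bartal's choice of the heaviest center [4]; uncrossing as in Svitkina and Tardos [23]; moat growing [9]; Whitney-type partitions [14]; decomposition around a path [1]; and Vitali coverings and Frostman measures [17].

## 2. Preliminaries.

**2.1. Cuts and Demands.** The graph $G=(V,E)$ is connected, with positive capacities $c(e)$, and may have parallel edges. Let $h(S)$ be the capacity of the edges leaving $S$. For $S\subset Z$, let $\partial_Z(S)$ be the capacity of the edges between $S$ and $Z-S$. The *local connectivity* $\kappa(s,t)$ is the value of a minimum $s$–$t$ cut.

A *demand* $D$ assigns nonnegative values to pairs of vertices, and its *commodities* are the pairs with positive value. Let $|D|$ be its total value and $\mathrm{opt}(D)$ the least congestion of a fractional routing. An oblivious scheme gives each pair a distribution on simple paths. It is *$\omega$-competitive on $D$* if it routes $D$ with congestion at most $\omega\cdot\mathrm{opt}(D)$.

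Logarithms are in base two, and *dyadic* means an integer power of two. Constants hidden by $O(\cdot)$ are absolute.

**2.2. Decomposition Trees.**

DEFINITION 2.1. *A* decomposition tree *is a rooted tree whose leaves are the vertices of $G$. Every node has a position in $V$, and each leaf is positioned at itself. Every non-root node $z$ has a walk $W_z$ in $G$ from its position to that of its parent. Let $V_z$ be the set of leaves below $z$. Given $a>0$, define*

$$\mathrm{load}(e)=\sum_{z:\ h(V_z)\ge a,\ e\in W_z}h(V_z).$$

THEOREM 2.2. *There is an absolute constant $C_0$ such that, for every $G$ and all $b\ge2a>0$, some distribution on decomposition trees satisfies*

$$\mathbb E\big[\min\{\mathrm{load}(e),b\}\big]\le C_0\log(b/a)\,c(e)\qquad\text{for all }e\in E.$$

## 3. Good Decomposition Trees Exist.

**3.1. A Zero-Sum Game.** One player chooses a tree, the other chooses an edge $e$, and the first pays $\min\{\mathrm{load}(e),b\}/c(e)$. Suppressing nodes with one child and shortening walks to paths does not increase any load, so we may take the game to be finite. For edge lengths $\ell$, put

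$$\mathrm{cost}(T)=\sum_e\ell(e)\min\{\mathrm{load}(e),b\},\qquad \mathrm{vol}=\sum_e\ell(e)c(e).$$

By the Min-Max Theorem, continuity and scaling, Theorem 2.2 follows from the next statement.

THEOREM 3.1. *For all positive integer lengths, some tree has* $\mathrm{cost}(T)\le C_0\log(b/a)\,\mathrm{vol}$.

We may assume that all lengths are $1$. To see this, replace each edge $e$ by a path of $\ell(e)$ edges of capacity $c(e)$, which preserves the volume. Given a tree for the new graph, keep a least loaded edge of each path, contract the others, and discard the leaves that are subdivision vertices. No $h(V_z)$ increases, so the cost does not increase.

From now on $d$ is the shortest path metric of $G$, and all diameters are measured in $d$. The *mass* of a vertex is its weighted degree $m(v)=h(\{v\})$. We write

$$B_Y(x,t)=\{y\in Y:d(x,y)\le t\},\qquad m_Y(x,t)=m(B_Y(x,t)).$$

**3.2. Islands.** Call a nonempty set $S$ an *island* if $m(S)\ge8(\operatorname{diam}S+1)h(S)$. If $|V|\ge2$, then $V$ is an island and no singleton is. Fix an inclusion-minimal island $Y_0$. Then

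$$m(S)\le8(\operatorname{diam}S+1)\,h(S)\qquad\text{for all nonempty }S\subsetneq Y_0.\tag{1}$$

Let $m_0=m(Y_0)$, and let $R_0$ be the least dyadic number that is at least $\operatorname{diam}Y_0$. Note that $R_0h(Y_0)\le m_0$.

PROPOSITION 3.2. *There is a tree with leaf set $Y_0$, with its root positioned at some $x_0\in Y_0$, whose cost is $O(m_0\log(b/a))$. Its walks and the values $h(V_z)$ are taken in $G$.*

*Proof of Theorem 3.1 from Proposition 3.2.* We use induction on the volume, which ranges over the discrete set of nonnegative integer combinations of the given capacities. A one-vertex graph is trivial.

Contract $Y_0$, delete its inner edges, and lengthen each of its boundary edges by $\operatorname{diam}Y_0$. The volume falls by

$$\tfrac12(m_0-h(Y_0))-h(Y_0)\operatorname{diam}Y_0\ \ge\ 3m_0/8.$$

Take a tree for the new graph by induction. Map the contracted vertex to $x_0$, and map each lengthened edge to the original edge followed by a shortest path to $x_0$. Since $\min\{\cdot,b\}$ is subadditive, this does not increase the cost. Now replace the contracted leaf by the tree of Proposition 3.2. The saved volume pays for that tree if $C_0$ is large enough. ∎

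The rest of this section proves Proposition 3.2. Put $\alpha=a/64$.

**3.3. Dense Balls.** A *cap* on $Y\subset Y_0$ assigns a dyadic number $\tau(x)\le R_0$ to each $x\in Y$. A ball $B_Y(x,t)$ is *admissible* if $x\in Y$, $t$ is dyadic and $1\le t\le\tau(x)$. Its *density* is $m_Y(x,t)/t$, and it is *$\lambda$-dense* if its density is at least $\lambda$. Let $U_\lambda$ be the union of the admissible $\lambda$-dense balls. Sums over $\lambda$ always range over dyadic values.

The first lemma says that, in the absence of islands, little mass lies in balls much denser than their surroundings.

LEMMA 3.3. *Suppose $\tau\le R$, and $m_Y(x,\tau(x))\le\theta\tau(x)$ whenever $\tau(x)\ge1$. Then for dyadic $\Lambda\ge64\theta$,*

$$\sum_{\lambda\ge\Lambda}m(U_\lambda)\le C_1\Big(m(Y)+\frac\theta\Lambda R\,h(Y)\Big),$$

*where $C_1\ge1$ is an absolute constant.*

*Proof.* Fix $\lambda\ge\Lambda$. For each center $x$ of an admissible $\lambda$-dense ball, let $t(x)$ be the largest radius of such a ball. Then $t(x)\le\theta\tau(x)/\lambda\le\tau(x)/64$. So the balls around $x$ of radii $2t(x),4t(x),\dots,64t(x)$ are admissible and not $\lambda$-dense.

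Say that $x'$ *dominates* $x$ if $t(x')\ge2t(x)$ and $d(x,x')\le2t(x')$. Following a chain of dominations shows that each $B_Y(x,t(x))$ lies in $B_Y(x^*,5t(x^*))$ for some undominated $x^*$. Among the undominated centers, in order of decreasing $t$, greedily choose $x_1,x_2,\dots$ so that the balls $B_Y(x_i,2t_i)$ are disjoint, where $t_i=t(x_i)$. The balls $B_Y(x_i,9t_i)$ cover $U_\lambda$, so

$$m(U_\lambda)\le16\lambda\sum_it_i.$$

Fix $i$, and consider the admissible $64\lambda$-dense balls that meet $B_Y(x_i,2t_i)$. Each has radius at most $t_i$, since otherwise its center would dominate $x_i$. Thus they lie in $B_Y(x_i,4t_i)$, which has mass below $4\lambda t_i$. Choose a disjoint subfamily greedily, in order of decreasing radius. Its radii sum to at most $t_i/16$, and tripling its balls covers the whole family.

A ball of radius $3u$ meets at most $7u$ of the spheres $\{y\in Y:d(x_i,y)=j\}$. Hence for at least $t_i/2$ integers $j\in[t_i,2t_i)$, the sphere of radius $j$ avoids $U_{64\lambda}$. These spheres lie in $B_Y(x_i,2t_i)\subset U_{\lambda/2}$.

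For such $j$, the set $S=B_Y(x_i,j)$ has mass at least $\lambda t_i$, and $\operatorname{diam}S+1\le4t_i\le R_0/16$. So $S\ne Y_0$, and (1) gives $h(S)\ge\lambda/32$. An edge leaving $S$ either starts on the sphere or leaves $Y$. Summing over $j$ and $i$, and using $t_i\le\theta R/\lambda$, we get

$$\frac\lambda{64}\sum_it_i\le m(U_{\lambda/2}-U_{64\lambda})+\frac{\theta R}\lambda h(Y).$$

Each vertex lies in $U_{\lambda/2}-U_{64\lambda}$ for at most seven values of $\lambda$. Summing over $\lambda$ finishes the proof. ∎

Let $M_Y(y)$ be the maximum of $\alpha$ and the densities of the admissible balls containing $y$. Our first potential is

$$\Phi(Y)=\sum_{y\in Y}m(y)\log\frac{M_Y(y)}\alpha .$$

Under the hypotheses of Lemma 3.3, if also $\Lambda\ge\alpha$, then

$$\Phi(Y)\le m(Y)\log\frac\Lambda\alpha+C_1\Big(m(Y)+\frac\theta\Lambda R\,h(Y)\Big).\tag{2}$$

**3.4. Partitioning into Clusters.** A *cluster* is a nonempty set $Q\subset Y_0$ together with a *scale* $r_Q$, of one of two kinds:

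- A *finished* cluster is a singleton with $r_Q=0$ and $\Phi(Q)=0$.
- Otherwise $r_Q$ is a dyadic integer with $\operatorname{diam}Q\le r_Q\le R_0/8$, and $Q$ carries the constant cap $r_Q/4$.

Every cluster is a proper subset of $Y_0$.

LEMMA 3.4. *Let $Y\subset Y_0$ have cap $\tau$, and let $R\le R_0$. Let $\rho:Y\to\{0,\dots,R\}$ change by at most $1$ along each edge inside $Y$, with $\rho\le4\tau$. Then $Y$ can be partitioned into clusters so that $\mathrm{drop}(Y):=\Phi(Y)-\sum_Q\Phi(Q)$ is nonnegative and*

$$r_Q\le\rho(y)/8\quad\text{for all }y\in Q,\tag{3}$$

$$\sum_Qr_Q\,(h(Q)+\alpha)\le\tfrac14R\,h(Y)+C_2\big(m(Y)+\mathrm{drop}(Y)\big),\tag{4}$$

$$\sum_{Q:\ h(Q)\ge a}h(Q)\max_Q\rho=O\big(R\,h(Y)+m(Y)+\mathrm{drop}(Y)\big),\tag{5}$$

*where $C_2\ge1$ is an absolute constant.*

*Proof.* By (3), the cap of $Q$ will be at most $\tau$. Hence $M_Q\le M_Y$ pointwise, and each vertex contributes a nonnegative amount to $\mathrm{drop}(Y)$. Write $\mathrm{drop}(S)$ for the contribution of $S\subset Y$.

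*Layers.* For each $j\ge6$, averaging gives an integer $g_j\in[2^j,2^{j+1})$ such that the edges inside $Y$ joining $\{\rho=g_j\}$ to $\{\rho=g_j+1\}$ have capacity at most $2^{-j}m(\{2^j\le\rho<2^{j+1}\})$. Make each vertex with $\rho\le g_6$ a finished cluster. These contribute nothing to (4) and $O(m(Y))$ to (5). For $j\ge7$ let $Y_j=\{g_{j-1}<\rho\le g_j\}$. On $Y_j$ we have $2^{j-1}<\rho<2^{j+1}$, and

$$\sum_j2^jh(Y_j)\le3m(Y)+2R\,h(Y).\tag{6}$$

Fix $j\ge7$, and let $s=2^{j-6}$. Start with remainder $Z=Y_j$.

*Carving.* Choose $x\in Z$ maximizing $\mu=m_Z(x,s)$, and stop if $Z$ is empty or $\mu<\alpha s$. Otherwise let $\mu'=m_Z(x,2s)$ and $\beta=s^{-1}\log(\mu'/\mu)$. There is an integer $t\in[s,2s)$ such that $Q=B_Z(x,t)$ satisfies

$$w_Q:=\partial_Z(Q)\le\beta\, m(Q).$$

This is trivial if $\beta\ge1$. If $\beta<1$ and it failed for every $t$, we would have $\mu'>(1+\beta)^s\mu\ge2^{\beta s}\mu=\mu'$. Remove $Q$ from $Z$, give it scale $4s$, and repeat. Note that $\alpha r_Q\le4m(Q)$.

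The ball $B_Y(x,2s)$ is admissible, so $M_Y\ge\mu'/(2s)$ on $Q$. By the choice of $x$, inequality (2) applies to $Q$, whose cap is $s$, with $\theta=\mu/s\ge\alpha$. Take $\Lambda$ to be the least dyadic number that is at least $\max\{64,4C_1\}\theta$. Comparing the two bounds gives

$$s\,w_Q\le m(Q)\log(\mu'/\mu)\le\mathrm{drop}(Q)+O(m(Q))+\tfrac14s\,h(Q).$$

Let $Z$ now be the final remainder. Summing over carved clusters, put

$$H_j=h(Z)+\sum_Qh(Q)=h(Y_j)+2\sum_Qw_Q .$$

Adding the previous inequalities and absorbing the term $\frac12sH_j$, we obtain

$$sH_j\le2s\,h(Y_j)+4\,\mathrm{drop}(Y_j)+O(m(Y_j)).\tag{7}$$

*The remainder.* For $x\in Z$, let $t(x)$ be the largest dyadic $t\in[1,s]$ with $m_Z(x,t)\ge16\alpha t$, if there is one. If there is none, then $m(x)<16\alpha$. If there is one, then $t(x)<s/16$ because carving has stopped, and so $m_Z(x,4t(x))<64\alpha t(x)$.

In order of decreasing radius, greedily choose disjoint balls $B_Z(x_i,t_i)$ with $t_i=t(x_i)$. Then $16\alpha\sum_it_i\le m(Z)$. By averaging, some ball $S_i\subset Z$ around $x_i$ with radius in $[2t_i,4t_i)$ has $\partial_Z(S_i)\le32\alpha$. The sets $S_i$, together with the singletons for which $t(x)$ is undefined, cover $Z$.

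Any two subsets of $Z$ satisfy $\partial_Z(A-A')+\partial_Z(A'-A)\le\partial_Z(A)+\partial_Z(A')$. So when two sets in the cover overlap, we can remove the overlap from one of them without increasing its boundary. Repeating this gives a partition of $Z$ into sets with $\partial_Z(Q)\le32\alpha$. Give what remains of $S_i$ the scale $8t_i$, and declare the surviving singletons finished. These clusters satisfy

$$\sum_Qr_Q(h(Q)+\alpha)\le4s\,h(Z)+O(m(Z)).$$

Moreover, if one of them has $h(Q)\ge a=64\alpha$, then at least half of its boundary leaves $Z$. The boundaries of all such clusters therefore sum to at most $2h(Z)$.

*Conclusion.* All scales in $Y_j$ are at most $4s=2^{j-4}$, which gives (3). The layer contributes at most $4sH_j+O(m(Y_j))$ to (4) and $O(sH_j)$ to (5). Now apply (7) and (6), noting that $8s=2^j/8$. ∎

**3.5. The First Step.** Because loads are truncated, a set $E_0$ of edges can be used without limit at cost $b|E_0|$. We use this to remove densities above $b$.

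LEMMA 3.5. *There are a cap $\tau$ on $Y_0$, a nonempty set $X\subset Y_0$, and a set $E_0$ of edges connecting $X$, such that $b|E_0|=O(m_0)$, $d(x,X)\le4\tau(x)$ for all $x\in Y_0$, and $m_{Y_0}(x,\tau(x))\le b\tau(x)$ whenever $\tau(x)\ge1$.*

*Proof.* All balls in this proof are taken in $Y_0$. If $m_0<bR_0$, take $\tau\equiv R_0$, a single vertex for $X$, and $E_0=\emptyset$.

Otherwise let $\sigma(x)\ge1$ be the least dyadic number such that the balls around $x$ of all dyadic radii in $[\sigma(x),R_0]$ are $b$-dense, and put $\tau=\sigma/2$. In order of increasing $\sigma$, greedily choose a set $X$ whose balls $B(x,\sigma(x))$ are disjoint. Then $d(x,X)\le2\sigma(x)$ for all $x$, and $\sum_{x\in X}\sigma(x)\le m_0/b$.

At time $t=0,\dots,R_0$, call $x\in X$ *active* if $\sigma(x)\le t$. Join two active points if their distance is at most $2t+1$. Let $n_t$ be the number of components of the resulting graph on $X$. These graphs increase from edgeless to complete, so Kruskal's algorithm gives a spanning tree on $X$ of length at most $3\sum_{t<R_0}(n_t-1)$. Let $E_0$ be the union of the corresponding shortest paths. Inactive points contribute $\sum_{x\in X}\sigma(x)\le m_0/b$ to the sum. It remains to count active components, at the times when there are at least two.

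For such a component, let $S$ be the union of the radius-$t$ balls around its points. Let $u\le t$ be the largest dyadic number not exceeding $t$. Choose a maximal set of $q$ points of the component whose radius-$u$ balls are disjoint. Then $m(S)\ge qbu$. The chosen points are connected by steps of length at most $4u+2t+1\le7t$, and each point of $S$ is within $3t$ of one of them. So $\operatorname{diam}S+1\le7tq\le14uq$, and (1) gives $h(S)\ge b/112$.

At a fixed time these sets $S$ are disjoint and nonadjacent. An edge leaving one of them either leaves $Y_0$ or ends at a vertex that is first covered by the active balls at time $t+1$. Thus $\sum_t\sum_Sh(S)\le R_0h(Y_0)+m_0\le2m_0$, and there are $O(m_0/b)$ components to count. ∎

Give $Y_0$ this cap. By (2) with $\theta=b$,

$$\Phi_0:=\Phi(Y_0)=O(m_0\log(b/a)).$$

Apply Lemma 3.4 with $\rho=d(\cdot,X)$ and $R=R_0$. Each cluster $Q$, here and below, becomes a tree node positioned at an arbitrary *anchor* $x_Q\in Q$. Position the root at some $x_0\in X$. Join each cluster to the root by a shortest path to $X$ followed by a path in $E_0$. By (5), this first step costs $O(m_0+\Phi_0)$.

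**3.6. Attaching Clusters to a Path.** For a positive integer $L$, call a path $p_0,\dots,p_l$ in $G$ *$L$-straight* if $d(p_i,p_j)\ge|i-j|/L$ for all $i,j$. A single vertex qualifies.

LEMMA 3.6. *Let $Y$ be a cluster of scale $r>0$, and let $P$ be an $L$-straight path. Then $Y$ can be partitioned into clusters that satisfy (4) with $R=r$, and $r_Q\le\min\{r,d(y,P)\}/8$ for all $y\in Q$. They can be attached below $Y$ at cost*

$$O(L)\big(r\,h(Y)+m(Y)+\mathrm{drop}(Y)\big).$$

We call this operation a *step along $P$*.

*Proof.* If $d(Y,P)>r$, replace $P$ by the vertex $x_Y$. This only strengthens the required bound on $r_Q$. Apply Lemma 3.4 with $\rho(y)=\min\{r,d(y,P)\}$. Note that $d(y,P)\le2\rho(y)$ on $Y$. Define

$$\pi(y)=\min\Big\{l,\ \min_i\big(i+L\,d(y,p_i)\big)\Big\}.$$

This function is $L$-Lipschitz, and $\pi(p_i)=i$ by straightness. Hence $d(y,p_{\pi(y)})\le(L+1)d(y,P)$.

Create a path of tree nodes positioned at the vertices $p_i$, for $i$ between the minimum and maximum of $\pi$ on $Y$. Root this path at the node $\pi(x_Y)$, and make that node a child of $Y$. Make each $Q$ a child of the node $\pi(x_Q)$. Use shortest paths for all walks, and delete path nodes with no cluster below them.

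The link to $Y$ costs $O(L)\,r\,h(Y)$, and the links to the new clusters are bounded by $O(L)$ times (5). The path has at most $Lr$ edges, so edges leaving $Y$ contribute at most $Lr\,h(Y)$ along it. An edge between clusters $Q$ and $Q'$ crosses at most $L(1+r_Q+r_{Q'})$ of the path's cuts. These edges contribute at most $L\big(m(Y)+\sum_Qr_Qh(Q)\big)$, which is bounded by (4). ∎

**3.7. Choosing the Paths.** Every step costs at least about $m(Y)$ in this accounting, and we need a second potential to pay for it.

Call a function $0\le\nu\le m$ on a cluster $Y$ *$\lambda$-thin* if $\nu(B_Y(x,t))\le\lambda t$ for all $x\in Y$ and all dyadic $t\ge1$. It suffices to check $t\le r_Y$. For unfinished $Y$, let $F_\lambda(Y)$ be the largest total mass of a $\lambda$-thin function, so that $F_\lambda(Y)\le\lambda r_Y$. For finished $Y$, let $F_\lambda(Y)=m(Y)$. Given a threshold $\lambda_0$, define

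$$\Psi(Y)=\sum_{\lambda\ge\lambda_0}\big(m(Y)-F_\lambda(Y)\big).$$

Restrictions of thin functions are thin. So when a cluster is partitioned, the total of each term of $\Psi$ cannot increase.

Fix $\varepsilon=1/(4C_2)$. Call an unfinished cluster *light* if $m(Y)\le\varepsilon r_Y(h(Y)+\alpha)$, and *heavy* otherwise.

LEMMA 3.7. *There are absolute constants $J,L$ and $\gamma>0$ such that the following holds with $\lambda_0=\gamma\alpha$. For every heavy cluster $Y$ of scale $r$, there are at most $J$ $L$-straight paths $P_i$ with this property. If $Y$ is partitioned into clusters with $r_Q\le\gamma r$ and $r_Q\le d(y,P_i)/8$ for all $y\in Q$ and all $i$, then*

$$\Psi(Y)-\sum_Q\Psi(Q)\ge\gamma\,m(Y).$$

*Proof.* Choose constants in this order: a dyadic $\eta\le\varepsilon/288$; an integer $N\ge2^{8C_1+12}/\eta$; an integer $L\ge4N/\eta$; $J=\lceil24L/\eta\rceil$; and a sufficiently small $\gamma\le\eta/2$.

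Let $\theta=m(Y)/r$ and $s=\eta r$. Since $Y$ is heavy, $\theta>\varepsilon\alpha$ and $h(Y)<\theta/\varepsilon$. It suffices to find one dyadic level $\lambda=\Omega(\theta)$ at which $\sum_QF_\lambda(Q)-F_\lambda(Y)=\Omega(m(Y))$. If $s<1$, then every $Q$ is finished, and a level in $(\theta/4,\theta/2]$ works. So assume $s\ge1$.

*Blobs.* Let $\lambda$ be dyadic with $\theta/(2L)<\lambda\le\theta/L$. Initially all the mass of $Y$ is unclaimed. For $t=1,2,4,\dots,r$ in turn, do the following. While some ball $B_Y(x,t)$ with $x\in Y$ contains unclaimed mass at least $\lambda t$, claim exactly $\lambda t$ of that mass, fractionally if necessary, and call it a *blob of radius $t$*. Less than $\lambda r$ remains unclaimed at the end.

A blob is *hit* if its support meets one of the chosen paths. Suppose the hit blobs have total mass at least $2\lambda r$. If an unfinished $Q$ meets the support of a hit blob of radius $t$, then $r_Q\le t/4$. So this blob's mass was still unclaimed after the round for radius $r_Q$. It follows that the sum of the hit blobs is $\lambda$-thin on $Q$. Hence $\sum_QF_\lambda(Q)\ge2\lambda r\ge F_\lambda(Y)+\lambda r$, and we are done.

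*Finding paths.* While the hit mass is below $2\lambda r$, let $\Gamma$ be the union of the supports of the blobs not yet hit. Then $m(Y-\Gamma)\le3\lambda r$. Give length $1/L$ to each edge with an endpoint in $\Gamma$ and length $1$ to all others, and let $d'$ be the resulting metric.

Suppose that some $x,y\in Y$ have $d(x,y)\ge s$ and $d'(x,y)\le d(x,y)/2$. Choose a $d'$-shortest path between them. It is $L$-straight because $d'\le d$. It has at least $s/2$ shortened edges, and hence at least $s/4$ vertices in $\Gamma$. A blob of radius $t$ contains at most $2Lt+1\le3Lt$ of its vertices. So adding this path raises the hit mass by at least $\lambda s/(12L)$. After at most $J$ additions we are done, unless at some point no such pair exists.

*When no path exists.* In this case $d'(x,y)>d(x,y)/2$ for all $x,y\in Y$ with $d(x,y)\ge s$. Under the new lengths, the edges inside $Y$ have volume at most $\frac32\lambda r+m(Y)/(2L)\le2m(Y)/L$. Averaging over $d'$-balls with radius in $[s,2s]$ gives, for each $x\in Y$, a set $S_x$ with

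$$B_Y(x,s)\subset S_x\subset B_Y(x,4s),\qquad\partial_Y(S_x)\le\frac{2m(Y)}{Ls}.$$

Start with $Z=Y$. While some $x\in Z$ has $m_Z(x,s)\ge m(Y)/N$, remove the piece $S_x\cap Z$ from $Z$. At most $N$ pieces are removed. The values of $h$ on the pieces and on the final $Z$ sum to at most

$$h(Y)+\frac{4N\theta}{L\eta}\le\frac{2\theta}\varepsilon.$$

Each piece has diameter at most $8s$. By (1), the pieces have total mass at most $72s\cdot2\theta/\varepsilon\le m(Y)/2$. Thus $m(Z)\ge m(Y)/2$, and also $s\,h(Z)\le m(Y)$.

Apply Lemma 3.3 to $Z$ with constant cap $s$ and density bound $\theta/(N\eta)$. The sum in that lemma is at most $2C_1m(Y)$. So one of its first $\lceil8C_1\rceil$ levels $\lambda'$ has $m(U_{\lambda'})\le m(Y)/4$. By the choice of $N$, we have $\theta/(N\eta)\le\lambda'\le\theta/16$.

Let $\nu$ be the restriction of $m$ to $Z-U_{\lambda'}$. Its total mass is at least $m(Y)/4$. A ball of dyadic radius $t\le s/2$ that contains a point $y$ of the support lies within distance $2t$ of $y$, and $m_Z(y,2t)<2\lambda't$. So $\nu$ is $2\lambda'$-thin on every unfinished $Q$. The gain at level $2\lambda'$ is therefore at least $m(Y)/4-2\lambda'r\ge m(Y)/8$. ∎

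**3.8. Bounding the Game Value.**

*Proof of Proposition 3.2.* After the first step, process each unfinished cluster $Y$ in a *round*:

- If $Y$ is light, take one step along a single vertex.
- If $Y$ is heavy, take the paths of Lemma 3.7. For each path in turn, take a step along it in every unfinished cluster currently partitioning $Y$. Then take steps along single vertices until all scales are at most $\gamma r_Y$.

A round involves $O(1)$ generations of steps. Start a new round on each unfinished cluster it produces. Scales fall by a factor of at least $8$ per step, so the process ends with finished clusters, which are the leaves.

Let $\Psi_0$ be the sum of $\Psi$ over the clusters made in the first step. For such a cluster $Q$, (3) gives $r_Q\le\tau(x)$ for all $x\in Q$, where $\tau$ is the cap of $Y_0$. So the restriction of $m$ to $Q-U_\lambda$ is $\lambda$-thin when $Q$ is unfinished, with $U_\lambda$ taken in $Y_0$. Hence

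$$\Psi_0\le\sum_{\lambda\ge\lambda_0}m(U_\lambda)\le\Phi_0+O(m_0).$$

Let $\Pi$ be the sum of $r_Q(h(Q)+\alpha)$ over all clusters ever created. Let $\mathcal M$ be the sum of $m(Y)$ over all steps after the first. The quantities $\mathrm{drop}(Y)$ telescope to at most $\Phi_0$, so summing (4) gives

$$\Pi\le\tfrac14\Pi+\tfrac14m_0+C_2(m_0+\mathcal M+\Phi_0).$$

Light rounds contribute at most $\varepsilon\Pi$ to $\mathcal M$. Heavy rounds contribute $O(\Psi_0)$, by Lemma 3.7 and telescoping. Since $C_2\varepsilon=1/4$, both $\Pi$ and $\mathcal M$ are $O(m_0+\Phi_0)$. By Lemma 3.6 and §3.5, the total cost is

$$O(\Pi+\mathcal M+\Phi_0+m_0)=O(m_0\log(b/a)).\qquad∎$$

This completes the proofs of Theorems 3.1 and 2.2.

## 4. Applications to Oblivious Routing.

**4.1. Existential Results.** We group the pairs by connectivity, in the spirit of the scaling argument of Plotkin and Tardos [19]. Say that $(s,t)$ has *level* $j\in\mathbb Z$ if $k^j\le\kappa(s,t)<k^{j+1}$. Let $\mathcal P_j$ be the polytope of demands $D$ supported on level $j$ with $\mathrm{opt}(D)\le1$ and $|D|\le k^{j+2}$. Put $\omega=2C_0\log k$.

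LEMMA 4.1. *The pairs of level $j$ can be routed obliviously so that every $D\in\mathcal P_j$ incurs congestion at most $\omega$.*

*Proof.* Sample a tree from Theorem 2.2 with $a=k^j$ and $b=k^{j+2}$. To route $(s,t)$, concatenate the walks along the tree path and shorten the result to a simple path. Each $V_z$ used separates $s$ from $t$, so $h(V_z)\ge a$.

Since $\mathrm{opt}(D)\le1$, the demand separated by $V_z$ is at most $h(V_z)$. The flow on an edge $e$ is therefore at most $\mathrm{load}(e)$. It is also at most $|D|\le b$, because the paths are simple. Now take expectations. ∎

*Proof of the competitive ratio in Theorem 1.1.* Route each level by Lemma 4.1. Scale $D$ so that $\mathrm{opt}(D)=1$, and let $D_j$ be its part of level $j$. Each commodity has value at most its local connectivity. There are at most $k$ commodities, so $D_j\in\mathcal P_j$, and $D_j$ incurs congestion at most $\omega$.

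A single commodity of level $j$ and value $k^j$ also belongs to $\mathcal P_j$. By linearity, $D_j$ incurs congestion at most $\omega|D|/k^j$.

Let $\kappa_0$ be the least local connectivity of a commodity, and let $j_0$ be its level. Under either (i) or (ii), every value is at most $\Delta\kappa_0$. Hence $|D|\le\Delta k^{j_0+2}$, and the total congestion is at most

$$\omega\sum_{j\ge j_0}\min\{1,\Delta k^{j_0+2-j}\}=O\big(\omega(1+\log_k\Delta)\big)=O(\log k\Delta).\qquad∎$$

**4.2. Constructive Results.** As in [18], existence is enough to obtain an algorithm through the method of Azar et al. [3]. For each of the at most $\binom n2$ nonempty levels, we seek unit flows $f_{st}$ minimizing $\omega'$ subject to

$$\sum_{(s,t)}D(s,t)\,f_{st}(e)\le\omega'c(e)\qquad\text{for all }e\in E,\ D\in\mathcal P_j.$$

Here $f_{st}(e)$ counts flow in both directions. Finding a violated constraint requires maximizing a linear function over $\mathcal P_j$, which is a polynomial-size linear program. So the ellipsoid algorithm finds an optimal solution in polynomial time, and Lemma 4.1 shows that $\omega'\le\omega$. Decompose each flow into simple paths. The proof above used only the conclusion of Lemma 4.1, so it applies to this scheme. This completes the proof of Theorem 1.1.

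**4.3. Lower Bounds.** We use a variant of the diamond graphs of Imase and Waxman [13].

*Proof of Theorem 1.2.* Fix $N\ge2$. Let $G_0$ be a unit edge, whose endpoints are its *poles*. Let $G_i$ consist of two parallel branches between its poles, each a series of $N$ copies of $G_{i-1}$. The minimum cut between the poles of $G_i$ is $2^i$.

Fix a scheme for $G_N$. A simple path between the poles of a copy of $G_i$ either stays inside that copy or uses none of its edges. Call the copy *good* if the scheme keeps at least half of the flow between its poles inside it. The whole graph is good.

First suppose that some branch consists of $N$ copies of $G_{i-1}$, none of them good. Demand $2^{i-1}$ between the poles of each. This demand has optimum at most $1$. A path that avoids its own copy must cross all the other copies in the branch. So the first copy is crossed by at least $(N-1)2^{i-2}$ units, and the congestion is at least $(N-1)/2\ge N/4$.

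Otherwise every branch contains a good copy. Start at $G_N$. Suppose we are at a good copy of $G_i$ that is crossed from pole to pole by $\phi_i$ units of earlier demands. Demand $2^{i-1}$ between its poles, and move to a good copy of $G_{i-1}$ in the branch now carrying more flow. Then $\phi_{i-1}\ge(\phi_i+2^{i-2})/2$, so $\phi_i/2^i$ grows by at least $1/4$ at each move. The last edge carries at least $N/4$. The optimum is at most $1$, since each demand fits in the branch we did not enter.

In both cases we use at most $N$ commodities, with integer values at most $2^N$. Taking $N=\min\{k,\lfloor\log\Delta\rfloor\}$ gives a ratio $\Omega(\min\{k,\log\Delta\})$.

For equal values, attach $2^N$ leaves $v^1,v^2,\dots$ to every vertex $v$ by edges of capacity $N$. A scheme for this graph induces one for $G_N$, by averaging the flows for $(u^p,v^p)$ over $p$. Take the demand constructed above for the induced scheme. Replace each commodity $(u,v)$ of value $w$ by $w$ unit commodities $(u^p,v^p)$, for a uniformly random set of $w$ indices. The optimum remains at most $1$, and the expected flow on each edge of $G_N$ is unchanged. So some set of at most $N2^N$ unit commodities forces ratio $N/4$, which gives $\Omega(\log k)$.

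The better of the two constructions proves the theorem. When a construction would need $N<2$, its bound is trivial. ∎

## 5. Applications to Cut-Sparsifiers.

Here we prove Theorem 1.3 by gluing together trees for consecutive windows. Increasing $k$ to an absolute constant if necessary, assume that $k>48C_0\log k$.

**5.1. The Tree.** Choose $u$ uniformly from $\{0,\dots,11\}$, and put $\lambda_i=k^{u+12i}$ for $i\in\mathbb Z$. The *$i$-classes* are the equivalence classes of the relation $\kappa(v,w)\ge\lambda_i$, where $\kappa(v,v)=\infty$. A cut of capacity below $\lambda_i$ splits no $i$-class. Taking such cuts one at a time gives the following.

CLAIM 1. *Any $q$ distinct $i$-classes lie in distinct parts of a partition of $V$ whose crossing edges have total capacity at most $(q-1)\lambda_i$.*

Sample $T_i$ from Theorem 2.2 with $a=\lambda_i$ and $b=\lambda_{i+1}$. Represent each class by its first vertex in a fixed order of $V$. For an $i$-class $C$, let $R_C$ be the set of representatives of the $(i+1)$-classes inside $C$. Let $T_C$ be the subtree of $T_i$ spanned by $R_C$, with its own copies of the internal nodes. Gluing all the trees $T_C$ at their common vertices of $V$ gives a tree $T$. Only finitely many of them have edges.

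An edge $f$ of $T_C$ splits $R_C$ into two parts. Let $g_C(f)$ be the minimum capacity of a cut in $G$ separating these parts. Give $f$ capacity $g_C(f)+k\lambda_i$ if $g_C(f)<\lambda_{i+1}$, and capacity $k\lambda_{i+1}$ otherwise. In either case its capacity is at most $k\lambda_{i+1}$.

**5.2. The Guarantee.** Fix $K$ with $|K|\le k$ and a nonempty $U\subsetneq K$.

LEMMA 5.1. $h_K(U)\le h_K^T(U)$.

*Proof.* The function $h_K$ is invariant under complement and subadditive under symmetric difference. So it suffices to show that if an edge $f$ of $T_C$ splits $K$ into $K_1$ and $K_2$, then $h_K(K_1)$ is at most the capacity of $f$.

Let $C$ be an $i$-class. The edge $f$ splits no $(i+1)$-class, so $h_K(K_1)\le k\lambda_{i+1}$ by Claim 1. If $g_C(f)<\lambda_{i+1}$, a cut $W$ attaining $g_C(f)$ also splits no $(i+1)$-class, and thus agrees with $f$ on $C$. By Claim 1, some set $Z$ disjoint from $C$ contains $K-C$ and has $h(Z)\le k\lambda_i$. All of $K-C$ lies on one side of $f$. So either $W\cup Z$ or $W-Z$ induces the split $(K_1,K_2)$, at cost at most $g_C(f)+k\lambda_i$. ∎

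LEMMA 5.2. *With probability at least $1/2$, we have $h_K^T(U)=O(\log k)\,h_K(U)$.*

*Proof.* Let $X$ be a cut attaining $\xi=h_K(U)$. With probability $3/4$ over $u$, some $i$ satisfies $k^2\lambda_i\le\xi<\lambda_{i+1}/k$. Condition on such a $u$, and let $A$ be the total load of $T_i$ on the edges leaving $X$.

By Theorem 2.2 and Markov's inequality, with probability at least $3/4$ the truncated loads on these edges sum to at most $48C_0\xi\log k<\lambda_{i+1}$. In that event none of them is truncated, so

$$A\le48C_0\,\xi\log k<\lambda_{i+1}.$$

Color each node of $T_i$ according to whether its position lies in $X$. For an edge $f$ of $T_i$, write $V_f$ for the set of leaves below it. The walk of a bichromatic edge crosses the cut $X$. So the bichromatic edges with $h(V_f)\ge\lambda_i$ have $\sum_fh(V_f)\le A$. Every edge that appears in $T_C$ for an $i$-class $C$ has $h(V_f)\ge\lambda_i$.

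Consider a terminal in $U$ and a terminal in $K-U$. If they lie in different $i$-classes, their path in $T$ contains an edge from a level below $i$, which has capacity at most $k\lambda_i$. If they lie in the same $i$-class $C$, their path contains a bichromatic edge of $T_C$, because $X$ splits no $(i+1)$-class. Deleting such edges greedily separates $U$ from $K-U$ after at most $k-1$ deletions.

An edge $f$ of $T_i$ may be deleted in several classes $C_1,\dots,C_q$. For each of them $g_{C_j}(f)\le h(V_f)\le A<\lambda_{i+1}$, so the copy has capacity $g_{C_j}(f)+k\lambda_i$. Intersecting $V_f$ with the parts given by Claim 1 shows that

$$\sum_jg_{C_j}(f)\le h(V_f)+2q\lambda_i.$$

The deleted edges therefore have total capacity at most $A+2k\lambda_i+k^2\lambda_i\le A+2\xi$. This holds with probability at least $9/16$. ∎

Lemmas 5.1 and 5.2 prove Theorem 1.3.

## 6. Discussion.

Vertex sparsification removes the dependence on $n$ by discarding vertices, and to do that it must know which vertices matter. Theorem 2.2 keeps every vertex and discards scales of capacity instead. A demand consisting of $k$ comparable requests is sensitive to only $O(\log k)$ of these scales, wherever its terminals are. Theorem 1.2 shows the limit of this approach: $k$ very unequal requests can occupy $k$ different scales, and an oblivious scheme can be made to lose a constant at each.

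## 7. Open Questions.

Our scheme needs an upper bound on the number of requests.

OPEN QUESTION 1. *Is there one scheme that is $O(\log k)$-competitive on $k$ unit requests for all $k$ simultaneously?*

This would follow if a single distribution satisfied Theorem 2.2 for all windows $[a,b]$. The lower bound of §4.3 concerns routing, and it leaves room for a stronger statement about cuts.

OPEN QUESTION 2. *Does every graph have a single tree that approximates $h_K$ everywhere within $O(\log|K|)$, for every set $K$ of at least two terminals?*
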